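# Distributed Optimization with Many Shared Constraints: Minimax Time and Trade-offs on Every Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a network of $n$ agents that minimize the average of private Lipschitz convex functions subject to $m$ convex inequality constraints shared by all of them. In one round, an agent can evaluate its own function and one constraint, and can communicate with its neighbors. For every connected graph we determine, up to logarithmic factors, the number of rounds that randomized algorithms need to reach objective error $\varepsilon$ and constraint violation $\delta$. It is
$$\Delta+\varepsilon^{-2}+\delta^{-2}+\min_{v}\big\{D(v)\,\varepsilon^{-1}+\tau(v)\,\delta^{-2/3}\big\}.$$
Here $\Delta$ is the diameter, $D(v)$ is the average distance from agent $v$, and $\tau(v)$ is the time that the agents around $v$ need to check all $m$ constraints. The cost of many constraints is therefore governed by volume growth and not by the spectral gap. A trade-off between optimality and feasibility can occur only when no agent nearly minimizes both $D$ and $\tau$. It is absent on lattices and expanders, and we give a graph on which it is polynomially large for every algorithm. The upper bound comes from a level method that samples constraints according to regularized multipliers and needs no Slater condition. We also show that agents gain no polynomial speedup from sharing the constraints unless they communicate about $\delta^{-2/3}$ times.

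## I. Introduction

In formation control, power systems and distributed learning, the agents of a network often have private costs but must obey one common list of requirements. This leads to the problem
$$f_*:=\min_{x\in\mathcal X} f(x),\qquad f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$
$$\mathcal X:=\{x\in\mathbb B:\ g_k(x)\le 0,\ k=1,\dots,m\},\tag{2}$$
where $\mathbb B\subset\mathbb R^d$ is a Euclidean ball. Only agent $i$ has access to $f_i$, while every agent has access to every $g_k$. When $m$ is large, projecting onto $\mathcal X$ is impractical, and even testing a point for feasibility is expensive.

Badiei Khuzani and Li [1] treat this problem with a primal-dual method that regularizes the Lagrange multipliers. They find that a better bound on the objective error comes with a worse bound on the constraint violation. They also ask whether the growth of their bound with $m$ can be improved, and they propose sampling one constraint subgradient per step. Their work raises two questions about the problem itself. Must optimality be traded against feasibility? And how much of the cost of $m$ constraints can a network absorb? We answer both for every graph.

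### A. Contributions

We prove upper and lower bounds on the number of rounds that match up to logarithmic factors (Theorems 4 and 5). They hold for every connected graph, every $m$, and every pair of small tolerances $(\varepsilon,\delta)$. The upper bound uses messages of $O(d)$ numbers. The lower bound allows messages of any size and arbitrary randomized algorithms.

The number of constraints enters polynomially only through $\tau(v)$. This quantity is of order $\sqrt m+m/n$ on a path, $m^{1/3}+m/n$ on a planar lattice, and $\log m+m/n$ on a bounded-degree expander.

The complexity is in general not the sum of the complexity of optimization and the complexity of feasibility, because a single agent $v$ must serve both terms of the minimum. We prove this with a hard instance that forces information to alternate between the bulk of the network and the places where constraints can be checked quickly. As a result we obtain the whole frontier of attainable pairs $(\varepsilon,\delta)$ (Corollary 6).

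Finally, we determine the trade-off between communication and constraint evaluations. Up to logarithms it is a step function, with its jump at $\delta^{-2/3}$ synchronizations (Theorem 7).

### B. Related Works

Distributed primal-dual methods for (1)–(2) appear in [1], [3], [4], and the dual regularization in [1], [3] follows Mahdavi, Jin and Yang [2]. Random projections onto single constraints are studied in [5]. These works give upper bounds or asymptotic guarantees.

Without functional constraints, $\Theta(1/\varepsilon)$ communication steps and $\Theta(1/\varepsilon^2)$ local subgradient steps are known to be optimal [6]–[8]. Zhang and Jaillet [9] let different agents communicate at different rates and obtain bounds that involve the average rate. Complexity bounds with affine constraints are given in [10]. The terms of our formula that involve only the objective are of this familiar kind. The constraint term, and its coupling to the objective, are what is new.

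On a single machine, Carmon, Jambulapati, Jin and Sidford [11] showed that minimizing the maximum of $m$ Lipschitz convex functions to accuracy $\delta$ takes $\Omega(m\delta^{-2/3}+\delta^{-2})$ queries. Asi et al. [12] matched this up to logarithms; see also [13], [14]. The exponent $2/3$ is theirs, and these are the closest earlier results. We know of no earlier lower bound that involves $m$ on a network.

Quantities resembling $\tau$ govern the averaging of gradient noise over networks [15] and information dissemination in hybrid networks [16]. A dichotomy of the same shape as Theorem 7 is known for smooth stochastic optimization [17].

### C. Organization

Section II gives the model. Section III describes the algorithm and its guarantees. Section IV states the lower bounds and the trade-offs. Section V evaluates the formula on several graphs, and Section VI concludes. Proofs are in the appendices.

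**Notation.** The norm $\|\cdot\|$ is Euclidean, $\Pi$ is the projection onto $\mathbb B$, $[a]_+=\max\{a,0\}$, and $[m]=\{1,\dots,m\}$. The symbols $O,\Omega,\Theta$ hide absolute constants, and a tilde also hides logarithmic factors. For $a\in\mathbb R^d$, let $\mathcal H(a):=\{y:\langle a,y-a\rangle\ge0\}$.

## II. Preliminaries

### A. Assumptions

We normalize the radius $R$ of the ball and the Lipschitz constant $L$ to one. In general, $\varepsilon$ and $\delta$ should be divided by $LR$.

**Assumption 1 (Feasible Set).** $\mathbb B$ is the unit ball and $\mathcal X$ is nonempty. No constraint qualification is assumed.

**Assumption 2 (Lipschitz Functions).** All $f_i$ and $g_k$ are convex on $\mathbb B$. A query to one of them at $x\in\mathbb B$ returns its value and a subgradient of norm at most one.

**Assumption 3 (Network).** The graph $G=(V,E)$, with $V=[n]$, is fixed, undirected, connected and known to the agents.

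### B. Rounds and Graph Parameters

In each round, agent $i$ may issue one query to $f_i$ and one query to a constraint of its choice. It receives the answers and then sends messages to its neighbors. A point $x\in\mathbb B$ is an *$(\varepsilon,\delta)$-solution* if
$$f(x)-f_*\le\varepsilon\qquad\text{and}\qquad \max_k g_k(x)\le\delta .$$
Let $T^*(G,m,\varepsilon,\delta)$ be the least $T$ with the following property. In every dimension there is a $T$-round randomized algorithm such that, on every instance, with probability at least $2/3$ all agents output $(\varepsilon,\delta)$-solutions.

*Remark 1.* We charge for constraint values as well as for subgradients. Both algorithms of [1] evaluate all $m$ values at each step. If values are free, then $\max_k g_k$ acts as a single constraint, and our results apply with $m=1$.

Let $\operatorname{dist}$ be the graph distance, $\Delta$ the diameter, and $\mathcal N_t(v)$ the set of agents within distance $t$ of $v$. Define
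$$D(v):=\frac1n\sum_{i\in V}\operatorname{dist}(v,i),\qquad \tau(v):=\min\{t\in\mathbb N:\ t\,|\mathcal N_t(v)|\ge m\}.$$
Our bounds are stated in terms of
$$\mathcal T:=\Delta+\frac1{\varepsilon^2}+\frac1{\delta^2}+\min_{v\in V}\Big\{\frac{D(v)}{\varepsilon}+\frac{\tau(v)}{\delta^{2/3}}\Big\},\qquad \Lambda:=\log\frac{mn}{\varepsilon\delta}.\tag{3}$$

## III. Distributed Sampled Level Method

Fix an agent $v$, called the leader, and a shortest-path tree rooted at $v$. Given a level $\ell$, one *run* of the method either proves that $f_*>\ell$ or returns a nearly feasible point whose objective value is nearly at most $\ell$. Bisection on $\ell$ then solves the problem.

Let $J=\lceil\log_2\max\{\Delta,1\}\rceil$, and split the agents into the classes
$$V_0=\mathcal N_1(v),\qquad V_j=\mathcal N_{2^j}(v)\setminus\mathcal N_{2^{j-1}}(v),\quad 1\le j\le J.$$
A run has $N$ steps. Class $j$ is consulted $K_j$ times, and all constraints are scanned $O(K)$ times. The numbers $N,K,K_0,\dots,K_J$ are powers of two, and $N$ is at least as large as the others. Put
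$$\omega=N/K,\qquad r=K^{-1/2},\qquad\theta=\omega r.$$

Agent $i$ keeps a vector $u_i\in\mathbb B$. When consulted, it builds an affine minorant $\psi_i$ of $f_i$.

---

**Algorithm 1: Local model at agent $i\in V_j$, with anchor $a$**

1. Set $y_1=a$. For $t=1,\dots,K_j$, query $f_i$ at $y_t$ to get $\xi_t\in\partial f_i(y_t)$, and set
$$y_{t+1}=\Pi\Big(y_t-\tfrac{2}{t+1}(\xi_t+u_i+y_t-a)\Big).$$
2. With $\pi_t=2t/(K_j(K_j+1))$, set
$$\bar y_i=\sum_t\pi_ty_t,\qquad \psi_i(x)=\sum_t\pi_t\big(f_i(y_t)+\langle\xi_t,x-y_t\rangle\big).$$

---

The leader keeps a point $z$, anchors $c,c_0,\dots,c_J$, and the sum of the current $\psi_i$ over each class. It therefore knows $\Psi:=\frac1n\sum_i\psi_i$. The operation $\mathrm{Cut}(A)$ replaces $z$ by the point of minimum norm in
$$A\cap\mathbb B\cap\{\Psi\le\ell\}\cap\mathcal H(z)\cap\mathcal H(c)\cap\bigcap_{j}\mathcal H(c_j),\tag{4}$$
and it *aborts* the run if this set is empty. This is a quadratic program with at most $J+5$ linear constraints, followed by a norm check.

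---

**Algorithm 2: One run at level $\ell$**

Initialize $z,c,c_0,\dots,c_J$ and all $u_i$ to $0$. For $s=1,\dots,N$:

1. **Refresh.** For each $j$ such that $N/K_j$ divides $s-1$, start a new *period* of class $j$:
   - If $s>1$, let $x$ be the average of the points $z_{s'}$ over the period just ended. Each $i\in V_j$ sets $u_i\leftarrow\Pi\big(u_i+\tfrac12(\bar y_i-x)\big)$.
   - Set $c_j\leftarrow z$. Each $i\in V_j$ runs Algorithm 1 with anchor $c_j$.

   Then call $\mathrm{Cut}(\mathbb R^d)$.

2. **Scan.** Open a new *window* if $s=1$, if the current window already has $\omega$ steps, or if $\|z-c\|>r$. To do so, set $c\leftarrow z$, $W\leftarrow s-1$ and $S\leftarrow\sum_{s'<s}z_{s'}$, and define
$$U_k:=W g_k\Big(\frac SW\Big),\qquad h_k(y):=(W+\omega)\,g_k\Big(\frac{S+\omega y}{W+\omega}\Big),$$
with $U_k:=0$ if $W=0$. Evaluate every $h_k(c)$, and let $p_k\propto\exp(h_k(c)/\theta)$ be a distribution on $[m]$.

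3. **Sample.** Set $z_s\leftarrow z$ and draw $k\sim p$. With two queries, obtain $U_k$, $h_k(z_s)$ and $\xi\in\partial g_k\big(\frac{S+\omega z_s}{W+\omega}\big)$. Call $\mathrm{Cut}(A_s)$, where
$$A_s:=\{y:\ h_k(z_s)+\omega\langle\xi,y-z_s\rangle\le U_k\}.$$

Output $\bar x=\frac1N\sum_s z_s$.

---

### A. Comparison with Related Methods

The distribution $p$ maximizes $\sum_k p_kh_k(c)$ plus $\theta$ times the entropy. It is thus a vector of regularized multipliers, and sampling from it follows the rule proposed in [1]. Here the multipliers only decide which constraint to examine. Every cut is valid regardless of their values, so no bound on the optimal dual solution is needed.

The projection (4) comes from Haugazeau's method [18] and from level methods [19], [20]. Reusing softmax weights within a small ball is due to [11]. Querying at a mixture of the running average and the current point is used in [13], [20]. Algorithm 1 is a form of communication sliding [8], with the weights of [21] and separate clocks as in [9].

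Combining the earlier methods directly loses a polynomial factor. The method of [12], with the network acting as an oracle for $f$, needs $\varepsilon^{-2}$ global communications. Communication sliding applied to the single constraint $\max_k g_k$ needs $\delta^{-2}$ scans. Algorithm 2 avoids both losses because $z$ has squared variation at most one on every time scale. All the clocks can therefore share one trajectory.

### B. Convergence Rate and Constraint Violation Bounds

**Lemma 1.** If a run aborts, then $f_*>\ell$. A run opens at most $2K+1$ windows.

**Lemma 2 (Objective Error).** If a run does not abort, then
$$f(\bar x)\le\ell+34\sum_{j=0}^J\frac{|V_j|}{nK_j}.$$

**Lemma 3 (Constraint Violation).** For any $\rho\in(0,1)$, with probability at least $1-\rho$ the run either aborts or satisfies
$$\max_k g_k(\bar x)\le\frac{\ln m}{K^{3/2}}+\frac{12}{\sqrt N}+\frac{24\ln(1/\rho)}{N}.$$

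*Proof.* See Appendices A.1–A.3. ∎

The three terms in Lemma 3 are the price of the regularization, the usual subgradient rate, and the sampling error. Only the first depends on $m$, and it decays like $K^{-3/2}$ in the number of scans.

**Theorem 4 (Upper Bound).** Let $\varepsilon,\delta,\rho\in(0,1/2]$ and $v\in V$. There is an algorithm, with messages of $O(d)$ real numbers, that gives all agents a common $(\varepsilon,\delta)$-solution with probability at least $1-\rho$ in
$$O\bigg(\log\frac1\varepsilon\,\bigg[\log(\Delta+2)\Big(\Delta+\frac{D(v)}\varepsilon+\frac1{\varepsilon^2}\Big)+\frac1{\delta^2}+\frac{\log(1/\rho)}{\delta}+\tau(v)\Big(\frac{\log 2m}{\delta}\Big)^{2/3}\bigg]\bigg)$$
rounds. In particular, $T^*=O(\Lambda^2\mathcal T)$.

*Proof.* See Appendix A.4. ∎

## IV. Lower Bounds and Trade-offs

**Theorem 5 (Lower Bound).** For every connected graph, every $m\ge1$ and all $\varepsilon,\delta\in(0,1/40]$,
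$$T^*(G,m,\varepsilon,\delta)=\Omega(\mathcal T/\Lambda^2).$$
This holds even with unlimited message size, unlimited local computation and shared randomness.

*Proof.* See Appendices A.5 and A.6. ∎

The proof hides a chain of directions that must be discovered in order. Chains of this kind appear in [6], [11], [22]–[24]. Ours interleaves two kinds of links. About $1/\varepsilon$ links belong to the objectives of the central agents, and about $\delta^{-2/3}$ links are hidden in random constraints. Between two objective links, the algorithm must either search for the hidden links near the center or travel to a better place to search. This choice produces the minimum over $v$ in (3).

Solving (3) for the tolerances gives the following restatement of Theorems 4 and 5.

**Corollary 6 (Optimality–Feasibility Frontier).** Let $\varepsilon,\delta\le1/40$. Up to logarithmic factors in $T$, the pair $(\varepsilon,\delta)$ is attainable in $T$ rounds if and only if $T\ge\Delta$ and some agent $v$ satisfies both
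$$\varepsilon\ge\frac1{\sqrt T}+\frac{D(v)}T\qquad\text{and}\qquad\delta\ge\frac1{\sqrt T}+\Big(\frac{\tau(v)}T\Big)^{3/2}.$$

If one agent minimizes both $D$ and $\tau$ up to constants, then the best objective error and the best violation are attained together. On every graph, both errors are $\widetilde O(T^{-1/2})$ once $T$ is large, with no polynomial dependence on $m$, $n$ or the spectral gap. The asymptotic trade-off in [1] is therefore not inherent in the problem. A different trade-off, caused by the graph, is inherent at intermediate horizons, as Section V shows.

We next ask how often agents must communicate in order to benefit from sharing the constraints. Let $f\equiv0$. Each of the $n$ agents makes $Q$ constraint queries, one per round. At $M\ge1$ prescribed times all agents exchange everything they know, and there is no other communication. Write $\Lambda_0=\log(mn/\delta)$.

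**Theorem 7 (Communication–Evaluation Trade-off).** There is an absolute constant $c_*>0$ such that the following statements hold for $\delta\le1/40$ and success probability $2/3$.

(i) If $M\le c_*\delta^{-2/3}/\Lambda_0$, every algorithm needs
$$Q=\Omega\big(m\delta^{-2/3}/\Lambda_0+\delta^{-2}\big).$$
One agent working alone attains $Q=O\big(m(\log(2m)/\delta)^{2/3}+\delta^{-2}\big)$.

(ii) With $M=O\big((\log(2m)/\delta)^{2/3}\big)$ one can attain
$$Q=O\big((1+m/n)(\log(2m)/\delta)^{2/3}+\delta^{-2}\big).$$
For any $M$, every algorithm needs $Q=\Omega\big(m\delta^{-2/3}/(n\Lambda_0)+\delta^{-2}\big)$.

*Proof.* See Appendix A.7. ∎

## V. Examples

If $\Delta=O(\min_vD(v))$, then all the values $D(v)$ are comparable and there is no trade-off. This covers the following graphs, where $n,m\ge2$.

| Graph | Order of $D(v)$ | Order of $\min_v\tau(v)$ |
|---|---|---|
| Path or cycle | $n$ | $\sqrt m+m/n$ |
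| $k$-dimensional lattice, $k$ fixed | $n^{1/k}$ | $m^{1/(k+1)}+m/n$ |
| Bounded-degree expander | $\log n$ | $\log m+m/n$ |
| Two equal cliques joined by an edge | $1$ | $1+m/n$ |

The last graph has a very small spectral gap, and the methods simulated in [1] converge slowly on it. Its minimax time is nevertheless that of the complete graph.

**A graph with a trade-off.** For a large integer $q$, join a $q^{10}\times q^{10}$ lattice to a clique of $q^{19}$ agents by a path of length $q^{11}$, and let $m=q^{27}$. Then $n=\Theta(q^{20})$ and $\Delta=\Theta(q^{11})$. The parameters are:

- $D=\Theta(q^{10})$ and $\tau=\Theta(q^9)$ in the lattice;
- $D=\Theta(q^{11})$ and $\tau=\Theta(q^8)$ in the clique.

By Theorem 4, each of the pairs
$$(\varepsilon,\delta)=(q^{-2},q^{-9/2})\qquad\text{and}\qquad(\varepsilon,\delta)=(q^{-1},q^{-6})$$
is attainable in $\widetilde O(q^{12})$ rounds.

Now consider the pair $(q^{-2},q^{-6})$. An agent within distance $q^{11}/2$ of the clique has $D=\Omega(q^{11})$, and every other agent has $\tau=\Omega(q^9)$. In both cases the expression in braces in (3) is $\Omega(q^{13})$. By Theorem 5, every algorithm needs $\widetilde\Omega(q^{13})$ rounds to attain the better value of both tolerances at once.

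## VI. Conclusion and Discussion

We have determined, up to logarithmic factors, the minimax time of nonsmooth convex optimization with shared constraints on every graph. Average distance measures the cost of the objective, and volume growth measures the cost of the constraints. The two costs conflict only when they are minimized in different parts of the network.

The algorithm is randomized and uses a leader and a spanning tree, which is more coordination than the gossip scheme of [1] requires. The lower bounds concern the dimension-free regime and use a dimension that is polynomial in the other parameters. The exact logarithmic factors remain open, as do the corresponding frontiers for deterministic algorithms and for time-varying graphs.

## Appendix A: Proofs of Main Results

### A.1. Proof of Lemma 1

Let $\mathcal X_\ell=\{y\in\mathcal X:f(y)\le\ell\}$. We show by induction that every set in (4) contains $\mathcal X_\ell$.

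Since $\Psi\le f$ on $\mathbb B$, this holds for $\{\Psi\le\ell\}$. For $y\in\mathbb B$, convexity gives
$$h_k(z_s)+\omega\langle\xi,y-z_s\rangle\le h_k(y)\le U_k+\omega g_k(y),\tag{5}$$
so $\mathcal X\subseteq A_s$. If $a$ is the point of minimum norm in a convex set, then $\mathcal H(a)$ contains that set. Every anchor is an earlier value of $z$, and $\mathcal H(0)=\mathbb R^d$. This completes the induction. An abort therefore implies $\mathcal X_\ell=\emptyset$, that is, $f_*>\ell$.

We will repeatedly use
$$y\in\mathcal H(a)\quad\Longrightarrow\quad\|y-a\|^2\le\|y\|^2-\|a\|^2.\tag{6}$$
In particular, $\|z\|$ never decreases, and it is at most one.

At most $N/\omega=K$ windows close because they are full. If a window closes because $\|z-c\|>r$, then by (6) the quantity $\|c\|^2$ grows by more than $r^2=1/K$. This happens at most $K$ times. ∎

### A.2. Proof of Lemma 2

Fix $i\in V_j$, and consider one call of Algorithm 1. The vector $\xi_t+u_i+y_t-a$ has norm at most $4$. For $x\in\mathbb B$, non-expansiveness of $\Pi$ gives
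$$\langle\xi_t+u_i+y_t-a,\,y_t-x\rangle\le\tfrac{t+1}4\big(\|y_t-x\|^2-\|y_{t+1}-x\|^2\big)+\tfrac{16}{t+1}.$$
We have $2\langle y_t-a,y_t-x\rangle=\|y_t-a\|^2-\|x-a\|^2+\|y_t-x\|^2$. Hence
$$\langle\xi_t+u_i,y_t-x\rangle+\tfrac12\|y_t-a\|^2-\tfrac12\|x-a\|^2\le\tfrac{t-1}4\|y_t-x\|^2-\tfrac{t+1}4\|y_{t+1}-x\|^2+\tfrac{16}{t+1}.$$
Multiply by $\pi_t$ and sum over $t$. The distance terms on the right telescope. The definition of $\psi_i$ and Jensen's inequality then give
$$f_i(\bar y_i)+\langle u_i,\bar y_i-x\rangle+\tfrac12\|\bar y_i-a\|^2\le\psi_i(x)+\tfrac12\|x-a\|^2+\tfrac{32}{K_j}.\tag{7}$$

Index the periods of class $j$ by $\nu=1,\dots,K_j$. Let $a^\nu,u^\nu,\bar y^\nu,\psi^\nu$ be the anchor and the quantities of agent $i$ in period $\nu$. Let $x^\nu$ be the average of the $z_s$ in that period, and put $d^\nu=\bar y^\nu-x^\nu$. For every $u\in\mathbb B$, the update of $u_i$ gives
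$$\langle u-u^\nu,d^\nu\rangle\le\|u^\nu-u\|^2-\|u^{\nu+1}-u\|^2+\tfrac14\|d^\nu\|^2,$$
where $u^{K_j+1}$ is defined by the same update. Summing over $\nu$ and maximizing over $u$,
$$\Big\|\sum_\nu d^\nu\Big\|\le1+\sum_\nu\Big(\langle u^\nu,d^\nu\rangle+\tfrac12\|\bar y^\nu-a^\nu\|^2+\tfrac12\|x^\nu-a^\nu\|^2\Big).\tag{8}$$

The output $\bar x$ is the average of the $x^\nu$. Since $f_i$ is convex and $1$-Lipschitz,
$$K_jf_i(\bar x)\le\sum_\nu f_i(\bar y^\nu)+\Big\|\sum_\nu d^\nu\Big\|.$$
Substituting (8), and then (7) with $x=x^\nu$, yields
$$K_jf_i(\bar x)\le\sum_\nu\psi^\nu(x^\nu)+\sum_\nu\|x^\nu-a^\nu\|^2+33.$$

Every $z_s$ in period $\nu$ lies in $\mathcal H(a^\nu)$ and has norm at most $\|a^{\nu+1}\|$, where $a^{K_j+1}$ denotes the final value of $z$. By (6),
$$\|x^\nu-a^\nu\|^2\le\|a^{\nu+1}\|^2-\|a^\nu\|^2,$$
and these terms sum to at most one.

Let $\psi_i^{(s)}$ be the model of agent $i$ in force at step $s$. Since the models are affine,
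$$f_i(\bar x)\le\frac1N\sum_s\psi_i^{(s)}(z_s)+\frac{34}{K_j}.$$
Average over $i$. The lemma follows because each $z_s$ satisfies $\Psi(z_s)\le\ell$ for the models in force at step $s$. ∎

### A.3. Proof of Lemma 3

Let $k$ be the index drawn at step $s$, and put
$$Y_s=[h_k(z_s)-U_k]_+/\omega.$$
Let $\mu_s$ be the conditional expectation of $Y_s$ given everything before this draw. Set $Y_s=\mu_s=0$ for draws that do not take place because of an abort. By (5), $Y_s\le[g_k(z_s)]_+$. This is at most $2$, because $\mathcal X$ is nonempty and $g_k$ is $1$-Lipschitz.

The point $z'$ produced by $\mathrm{Cut}(A_s)$ lies in $A_s\cap\mathcal H(z_s)$. Hence
$$Y_s^2\le\|z'-z_s\|^2\le\|z'\|^2-\|z_s\|^2.$$
On a completed run we thus have $\sum_sY_s^2\le1$, and so $\sum_sY_s\le\sqrt N$.

Put $\eta=1-e^{-1}$. Since $e^{-y/2}\le1-\eta y/2$ on $[0,2]$, the process $\exp\big(\frac12\sum_{s'\le s}(\eta\mu_{s'}-Y_{s'})\big)$ is a supermartingale. By Markov's inequality, with probability at least $1-\rho$ the run either aborts or satisfies
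$$\eta\sum_s\mu_s\le\sqrt N+2\ln(1/\rho).\tag{9}$$

It remains to bound the violation by $\sum_s\mu_s$. The function
$$\Phi(U):=\theta\ln\sum_k\exp(U_k/\theta)$$
is convex and nondecreasing in each coordinate. Consider a window with $\omega'\le\omega$ steps, and let $x$ be the average of its points $z_s$. Let $U'$ be the vector $U$ computed after including these steps.

The perspective $(S,W)\mapsto Wg_k(S/W)$ is jointly convex, and
$$(S+\omega'x,\,W+\omega')=\big(1-\tfrac{\omega'}\omega\big)(S,W)+\tfrac{\omega'}\omega(S+\omega x,\,W+\omega).$$
Therefore $U'\le(1-\frac{\omega'}\omega)U+\frac{\omega'}\omega h(x)$ coordinatewise, and
$$\Phi(U')-\Phi(U)\le\frac{\omega'}\omega\big(\Phi(h(x))-\Phi(U)\big)\le\frac{\omega'}\omega\big\langle\nabla\Phi(h(x)),\,h(x)-U\big\rangle.$$

All points $z_s$ of the window are within distance $r$ of $c$, and $h_k$ is $\omega$-Lipschitz. So $|h_k(x)-h_k(c)|\le\theta$, and the $k$-th coordinate of $\nabla\Phi(h(x))$ lies in $[0,e^2p_k]$. By convexity of $[h_k(\cdot)-U_k]_+$,
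$$\Phi(U')-\Phi(U)\le\frac{e^2}{\omega}\sum_{s\in\text{window}}\ \sum_kp_k\,[h_k(z_s)-U_k]_+=e^2\sum_{s\in\text{window}}\mu_s .$$

Initially $\Phi=\theta\ln m$, and at the end $\Phi\ge N\max_kg_k(\bar x)$. Sum over the windows and apply (9). The lemma follows from $\theta/N=K^{-3/2}$ and $e^2/\eta<12$. ∎

### A.4. Proof of Theorem 4

*Parameters.* Put
$$T_0=\max\big\{2\Delta+2,\ 544(1+2D(v))/\varepsilon,\ (408/\varepsilon)^2\big\}.$$
Let $K_j$ be the largest power of two with $K_j(2^j+K_j)\le T_0$. It exists because $T_0\ge2^J+1$. Maximality gives
$$\frac1{K_j}\le\frac{4\cdot2^j}{T_0}+\frac3{\sqrt{T_0}}.$$
Also $\sum_j2^j|V_j|/n\le1+2D(v)$. So the error term in Lemma 2 is at most $\varepsilon/2$.

Let $\rho'=\rho/(1+\lceil\log_2(4/\varepsilon)\rceil)$. Take $K$ to be the least power of two that is at least $(2\ln(2m)/\delta)^{2/3}$. Take $N$ to be the least power of two that is at least
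$$\max\big\{K,\ K_0,\dots,K_J,\ (48/\delta)^2,\ 96\ln(1/\rho')/\delta\big\}.$$
The bound in Lemma 3, applied with $\rho'$, is then at most $\delta$.

*Bisection.* The leader collects $f(0)$ in $O(\Delta+1)$ rounds. Then $f_*$ lies in $[\ell_-,\ell_+]:=[f(0)-1,f(0)+1]$. By Lemma 1 a run at level $\ell_+$ does not abort, and we store its output.

We then repeatedly run at the midpoint of the interval. If the run aborts, we raise $\ell_-$ to the midpoint. Otherwise we lower $\ell_+$ to the midpoint and store the new output. Throughout, $\ell_-\le f_*$, and the stored point has objective value at most $\ell_++\varepsilon/2$.

After $\lceil\log_2(4/\varepsilon)\rceil$ halvings, the stored point has objective error at most $\varepsilon$. By a union bound over the runs, its violation is at most $\delta$ with probability at least $1-\rho$. The leader broadcasts this point.

*Cost of the refreshes.* A refresh of class $j$ sends two vectors down the tree, performs $K_j$ local queries, and sums affine functions up the tree. This takes $O(2^j+K_j)$ rounds. All refreshes of one run take $O((J+1)T_0)$ rounds.

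*Cost of the scans and samples.* Divide the constraints among the agents of $\mathcal N_{\tau(v)}(v)$, giving at most $\tau(v)$ to each. In $O(\tau(v))$ rounds these agents receive the scan point, compute their weights $\exp(h_k(c)/\theta)$, and pass subtree totals to their parents.

To sample from $p$, each agent passes one index to its parent. It chooses among its own indices and those received from its children, with probabilities proportional to its own weights and to the children's totals. Pipelining delivers $\omega$ independent samples to the leader in $O(\tau(v)+\omega)$ rounds.

By Lemma 1, all scans and sampling steps of a run take $O(K\tau(v)+N)$ rounds. Finally,
$$N=O\big(K+T_0+\delta^{-2}+\delta^{-1}\log(1/\rho)\big).$$
Multiplying the cost of one run by the number of runs proves the theorem. ∎

### A.5. Hidden Chains

Fix a $T$-round algorithm. An *event* is a pair $(i,t)$ with $i\in V$ and $1\le t\le T+1$. At this event agent $i$ makes its queries if $t\le T$, and produces its output if $t=T+1$. Write $(i,t)\prec(i',t')$ if $t'-t\ge\max\{1,\operatorname{dist}(i,i')\}$. This relation is transitive. The action at an event is determined by the random seed and by the answers received at preceding events.

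Fix $H\ge1$, put $\kappa=1/(8H)$, and fix amplitudes $\alpha_j>0$ with $\sum_{j=1}^H\alpha_j^2\le1$. Let $b_1,\dots,b_H$ be a uniformly random orthonormal system in $\mathbb R^d$. Independently, let $k_1,\dots,k_H$ be independent and uniform on $[m]$. Define
$$\sigma_0(x)=1,\qquad\sigma_j(x)=\langle b_j,x\rangle/\alpha_j,\qquad x^\circ=\sum_j\alpha_jb_j\in\mathbb B.$$
Call $x$ *$j$-blind* if $|\sigma_l(x)|\le\kappa$ for all $l>j$.

A *chain* is a sequence of instances $I_0,\dots,I_H$, defined on all of $\mathbb R^d$, in which each *link* $j\in[H]$ is *owned* by some of the $n+m$ functions. We require three properties.

- **(C1)** $I_j$ depends only on $(b_l,k_l)_{l\le j}$.
- **(C2)** If $x$ is $j$-blind and $j<H$, then each function is the same near $x$ in $I_{j+1},\dots,I_H$. It is also the same in $I_j$, unless it owns link $j+1$.
- **(C3)** No $(H-1)$-blind point is an $(\varepsilon,\delta)$-solution of $I_H$.

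The oracle returns the subgradient of minimum norm, which depends only on the function near the query point. We run the algorithm on all the $I_j$ with the same seed. An event *hits link $j$* if, in the run on $I_{j-1}$, it queries an owner of link $j$. A *trail* is a sequence $\mathsf e_1\prec\dots\prec\mathsf e_H$ in which $\mathsf e_j$ hits link $j$.

**Lemma 8.** For $d$ large enough, the following holds with probability at least $0.99$. If agent $i$ outputs an $(\varepsilon,\delta)$-solution of $I_H$, then some trail precedes $(i,T+1)$.

*Proof.* See Appendix B.1. ∎

We use two constructions.

**Maximum chains** [22]. Take $\alpha_j=H^{-1/2}$, $\phi_0=0$ and
$$\phi_j(x)=H^{-1/2}\max_{1\le l\le j}\big(1-\sigma_l(x)-3l\kappa\big).$$
In $I_j$, either all objectives equal $\phi_j$ and all constraints vanish, or the reverse. The functions equal to $\phi_j$ own every link. They are $1$-Lipschitz.

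At a $j$-blind point, the term $l=j+1$ strictly exceeds all later terms, which gives (C2). We have $\phi_H(x^\circ)<0$, while $\phi_H\ge1/(2\sqrt H)$ at $(H-1)$-blind points. So (C3) holds with $H=\lfloor1/(5\varepsilon^2)\rfloor$ in the first case, and with $H=\lfloor1/(5\delta^2)\rfloor$ in the second.

**Difference chains.** Put $\gamma_j(x)=\sigma_{j-1}(x)-\sigma_j(x)-3\kappa$. Declare $P$ of the links to be *objective links*, each owned by the objectives of a fixed set of at least $\pi n$ agents. Every other link $j$ is a *constraint link*, owned by $g_{k_j}$.

Set $\alpha_j=1/(2\sqrt P)$ if $j$ or $j+1$ is an objective link, and $\alpha_j=1/(2\sqrt H)$ otherwise. Then $\sum_j\alpha_j^2\le3/4$. The instance $I_H$ is
$$f_i=\frac1{4P}\sum_{j\text{ owned by }f_i}[\gamma_j]_+,\qquad g_k=\frac1{4\sqrt H}\max\Big\{-\frac\kappa2,\ \max_{j\text{ owned by }g_k}\gamma_j\Big\},$$
with $f_i=0$ if $P=0$. The instance $I_j$ keeps only the links $1,\dots,j$.

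A subgradient of $f_i$ has the form $\frac1{2\sqrt P}\sum_j\lambda_j(b_{j-1}-b_j)$, with at most $P$ nonzero coefficients $\lambda_j\in[0,1]$ and with $b_0:=0$. Its norm is at most one. Each $g_k$ is $1$-Lipschitz because every $\alpha_j$ is at least $1/(2\sqrt H)$. Since $\gamma_j(x^\circ)=-3\kappa$, the point $x^\circ$ is strictly feasible and $f_*=0$.

At a $j$-blind point we have $\gamma_l\le-\kappa$ for all $l\ge j+2$, which gives (C2). For (C3), suppose that
$$P\le\frac{\pi}{20\varepsilon},\qquad\text{and}\qquad H\le(20\delta)^{-2/3}\ \text{ if there are constraint links.}\tag{10}$$
At an $(\varepsilon,\delta)$-solution, the $\gamma_j$ of the objective links sum to at most $4P\varepsilon/\pi\le1/5$. Those of the constraint links sum to at most $4H^{3/2}\delta\le1/5$. At an $(H-1)$-blind point, however, $\sum_j\gamma_j=5/8-\sigma_H\ge1/2$. So (10) implies (C3).

### A.6. Proof of Theorem 5

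Suppose the algorithm succeeds with probability at least $2/3$ on every instance. By Lemma 8, for every chain, with probability at least $0.65$ every output event is preceded by a trail. We may assume $T\le\mathcal T$. Let $o$ be an agent that minimizes $D$, and put $D_*=D(o)$.

**Step 1: local work.** The events of a trail occur in distinct rounds. The two maximum chains therefore give
$$T=\Omega(\varepsilon^{-2}+\delta^{-2}).\tag{11}$$

**Step 2: distances.** Take two agents at distance $\Delta$. For one of them, say $i$, at least half of the agents are at distance at least $\Delta/2$ from $i$. Let those agents own the only link of a difference chain with $H=P=1$. Condition (10) holds with $\pi=1/2$. A trail precedes $(i,T+1)$, so $T\ge\Delta/2$.

**Lemma 9.** If $n\ge2$, there are disjoint nonempty sets $A,B\subset V$ with
$$\operatorname{dist}(A,B)\cdot\frac{\min\{|A|,|B|\}}n=\Omega\Big(\frac{D_*}{\log 2n}\Big).$$

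*Proof.* See Appendix B.2. ∎

Take such sets, and put $\pi=\min\{|A|,|B|\}/n$ and $H=P=\lfloor\pi/(20\varepsilon)\rfloor$. Give the odd links to $A$ and the even links to $B$. A trail alternates between these sets, so
$$T\ge(H-1)\operatorname{dist}(A,B)\ge\frac{\pi\operatorname{dist}(A,B)}{20\varepsilon}-2\Delta.$$
This is trivially true if $H=0$. Together with $T\ge\Delta/2$, it gives
$$\Delta+D_*/\varepsilon=O(T\log2n).\tag{12}$$
The bound (12) is trivial when $n=1$.

**Step 3: searching for constraint links.** Put $\beta=\lceil\log_2(100nT/\delta)\rceil=O(\Lambda)$. Consider a difference chain that satisfies (10) and whose constraint links are arranged in *groups* of $\beta$ consecutive links. We claim that the following holds with probability at least $0.98$.

> **(S)** If $\mathsf e_1\prec\dots\prec\mathsf e_\beta$ hit the links of a group in order, and $\mathsf e_1$ belongs to agent $w$, then $\mathsf e_\beta$ occurs at least $\tau(w)/2$ rounds after $\mathsf e_1$.

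An event hits the constraint link $j$ exactly when the index it queries in the run on $I_{j-1}$ equals $k_j$. By (C1), this index is a function of the seed, the directions and $k_1,\dots,k_{j-1}$. Conditionally on these, the hit has probability at most $1/m$. A fixed sequence of $\beta$ events therefore hits a given group with probability at most $m^{-\beta}$.

Let $t=\lfloor(\tau(w)-1)/2\rfloor$. The number of events that follow $\mathsf e_1$ within $t$ rounds is at most $t|\mathcal N_t(w)|$, which is at most $m/2$ by the minimality of $\tau(w)$. There are at most $nT$ choices of $\mathsf e_1$ and at most $1/\delta$ groups. So the probability that some group is hit within $t$ rounds is at most
$$\frac{nT}\delta\Big(\frac m2\Big)^{\beta-1}m^{-\beta}\le0.02.$$
Since $t+1\ge\tau(w)/2$, the claim follows. In particular, with positive probability (S) holds and a trail exists.

Now put
$$Q_0=\Big\lfloor\frac{(20\delta)^{-2/3}}{2\beta}\Big\rfloor,\qquad\text{so that}\qquad\delta^{-2/3}=O\big(\beta(Q_0+1)\big).$$
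Every agent has $\tau(w)\ge m/n$. A chain consisting of $Q_0$ groups and no objective links thus gives $T\ge Q_0m/(2n)$.

A chain with a single constraint link has a trail with probability at most $nT/m$, which gives $T\ge m/(2n)$. Hence
$$(Q_0+1)\,m/n\le4T.\tag{13}$$

**Step 4: coupling.** Let $C$ be the set of agents within distance $2D_*$ of $o$. By Markov's inequality, $|C|\ge n/2$. Put $P_0=\lfloor1/(40\varepsilon)\rfloor\ge1/(80\varepsilon)$, and let $\mathcal M$ denote the minimum in (3).

*Case $Q_0<P_0$.* Since $|C|\ge n/2$, we have $\tau(o)\le2D_*+2m/n+1$. Also $Q_0+1\le1/\varepsilon$. Evaluating the minimum at $o$,
$$\mathcal M\le\frac{D_*}\varepsilon+\frac{\tau(o)}{\delta^{2/3}}=O\Big(\beta\Big[\frac{D_*+1}\varepsilon+(Q_0+1)\frac mn\Big]\Big)=O(\Lambda^2T),$$
by (11), (12) and (13).

*Case $Q_0\ge P_0$.* Put $q=\lfloor Q_0/P_0\rfloor\ge Q_0/(2P_0)$. Build a chain of $P_0$ *blocks*. Each block consists of one objective link owned by $C$, followed by $q$ groups of constraint links. Then
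$$H=P_0(1+q\beta)\le2\beta Q_0,$$
so (10) holds with $\pi=1/2$.

Take an outcome in which (S) holds and a trail exists, and consider the part of the trail that belongs to one block. Among the $q$ agents at which its groups begin, let $w$ have the smallest value of $\tau$.

This part of the trail starts in $C$ and visits $w$, so it lasts at least $\operatorname{dist}(C,w)$ rounds. By (S), it also lasts at least $q\tau(w)/2$ rounds. Its duration is therefore at least $\frac13(\operatorname{dist}(C,w)+q\tau(w))$. Different blocks occupy disjoint time intervals, so
$$T\ge\frac16\min_{w\in V}\big\{P_0\operatorname{dist}(C,w)+Q_0\tau(w)\big\}.$$
For every $w$, the triangle inequality gives $D(w)\le3D_*+\operatorname{dist}(C,w)$. With (12), this yields
$$\mathcal M\le3D_*/\varepsilon+O(\beta T)=O(\Lambda T).$$

In both cases, adding (11) and (12) gives $\mathcal T=O(\Lambda^2T)$. ∎

### A.7. Proof of Theorem 7

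*Upper bounds.* Since $f\equiv0$, one run at level $\ell=0$ suffices, with the refreshes omitted and $\Psi=0$. The run cannot abort. Choose $K$ as in Appendix A.4, and choose $N=O(K+\delta^{-2})$ so that Lemma 3 gives violation at most $\delta$ with probability $2/3$.

Give each of the $2K+1$ possible windows a fixed slot. A slot consists of a synchronization, $\lceil m/n\rceil$ queries by each agent, a second synchronization, and $2\omega$ queries by the leader. One last synchronization announces the output. This gives the upper bound in (ii). Letting the leader do all the work gives the upper bound in (i).

*Lower bounds.* Any such algorithm is an algorithm on the complete graph with $T=Q$. The constraint version of (11) gives $Q=\Omega(\delta^{-2})$. For the remaining terms we may assume $Q\le m/\delta$, so that $\beta=O(\Lambda_0)$. The chains used for (13) have $f\equiv0$, and so (13) proves the lower bound in (ii).

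For (i), redefine $(i,t)\prec(i',t')$ to mean that $t<t'$ and that either $i=i'$ or a synchronization lies between the two events. Lemma 8 remains valid, since its proof uses only that $\prec$ is transitive, increases time, and describes the flow of information. Take the chain consisting of $Q_0$ groups of constraint links.

If the hits of a group are not separated by a synchronization, they all belong to one agent. That agent has at most $m/2$ events in the $\lfloor m/2\rfloor$ rounds after the first hit. By the union bound of Step 3, with probability at least $0.98$ every such group lasts at least $m/2$ rounds.

The groups of a trail occupy disjoint time intervals, so at most $M$ of them are separated by a synchronization. Therefore $Q\ge(Q_0-M)m/2$. If $c_*$ is small enough, then $M\le Q_0/2$ and $Q_0=\Omega(\delta^{-2/3}/\Lambda_0)$, which proves (i). ∎

## Appendix B: Auxiliary Results

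### B.1. Proof of Lemma 8

Fix $j<l\le H$. Condition on the seed, on all the indices, and on $b_1,\dots,b_j$. By (C1), this determines the run on $I_j$. The vector $b_l$ is then uniform on the unit sphere of a subspace of dimension $d-j$. For each point $x\in\mathbb B$ queried or output in that run, concentration on the sphere gives
$$\Pr\big[|\sigma_l(x)|>\kappa\big]\le2\exp\big(-(d-H)\kappa^2\alpha_l^2/2\big).$$
Take a union bound over at most $2n(T+1)H^2$ cases. For large $d$, with probability at least $0.99$, every point queried or output in the run on $I_j$ is $j$-blind, for every $j<H$. Assume this from now on.

For an event $\mathsf e$, let $\lambda(\mathsf e)$ be the largest $j$ for which there are events $\mathsf e_1\prec\dots\prec\mathsf e_j\prec\mathsf e$ with $\mathsf e_l$ hitting link $l$. We show by induction on time that the action at $\mathsf e$ is the same in the runs on all $I_j$ with $j\ge\lambda(\mathsf e)$.

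There is nothing to prove if $\lambda(\mathsf e)=H$. Otherwise let $\mathsf e'\prec\mathsf e$, and put $l=\lambda(\mathsf e')\le\lambda(\mathsf e)$. By induction, $\mathsf e'$ makes the same queries in all runs with $j\ge l$. Its query points are therefore $l$-blind. There are two cases.

- If $\mathsf e'$ does not hit link $l+1$, then by (C2) its answers agree in all runs with $j\ge l$.
- If $\mathsf e'$ hits link $l+1$, then $\lambda(\mathsf e)\ge l+1$, and by (C2) its answers agree in all runs with $j\ge l+1$.

In either case the answers at $\mathsf e'$ agree in all runs with $j\ge\lambda(\mathsf e)$. This completes the induction.

If no trail precedes $(i,T+1)$, then $\lambda(i,T+1)<H$. The output of agent $i$ on $I_H$ then equals its output on some earlier instance, so it is $(H-1)$-blind. By (C3), it is not a solution. ∎

### B.2. Proof of Lemma 9

We use region growing, as in [25]. Let $\chi$ be the maximum of $\operatorname{dist}(A,B)\min\{|A|,|B|\}/n$ over disjoint nonempty sets $A,B$. Splitting $V$ into two halves shows that $\chi\ge1/3$. Put $h=\lceil8\chi\rceil\le11\chi$.

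Start with $Z=V$. While $Z$ is nonempty, choose $w\in Z$ and the least integer $l\ge0$ such that
$$|\mathcal N_{(l+1)h}(w)\cap Z|\le2\,|\mathcal N_{lh}(w)\cap Z|.$$
Then $l\le\log_2n$. Call $\mathcal N_{lh}(w)\cap Z$ a *core*, and delete $\mathcal N_{(l+1)h}(w)$ from $Z$. The cores contain at least $n/2$ agents in total, and any two of them are at distance greater than $h$.

Suppose every core had fewer than $n/4$ agents. Collecting cores greedily would then split them into two families with at least $n/8$ agents each. This would give $\chi>h/8$, a contradiction. So for some $w$ and $r_0=h\lfloor\log_2n\rfloor$, the set $\mathcal N_{r_0}(w)$ has at least $n/4$ agents.

For $t\ge1$, let $\pi_t$ be the fraction of agents at distance at least $r_0+t$ from $w$. These agents are at distance at least $t$ from $\mathcal N_{r_0}(w)$. Hence $t\min\{\pi_t,1/4\}\le\chi$, and so $\pi_t\le4\chi/t$. Therefore
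$$D_*\le D(w)\le r_0+\sum_{t=1}^n\pi_t=O(\chi\log2n).\qquad∎$$
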